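# Priority Policies for Stochastic Search in a Forest: A Direct Verification

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the model of stochastic search in a finite out-forest of J. Sethuraman, J. N. Tsitsiklis. 2007. Stochastic search in a forest revisited. *Math. Oper. Res.* **32**(3) 589–593. We give a shorter proof that some priority policy is optimal. When all termination probabilities are positive, a single identity expresses the loss from any action as the integral of a product of two nonnegative functions. The general case follows by continuity.

*Key words:* stochastic search; branching bandit; Gittins index; dynamic programming

*MSC2000 subject classification:* Primary: 90B40, 90B36; secondary: 90C39

## 1. Introduction.

Denardo et al. [3] modeled the management of a research project as a search in an out-forest, and showed that the activities can be ranked once and for all without loss of optimality. Sethuraman and Tsitsiklis [8] generalized the model and shortened the proof, following Tsitsiklis [9]. They apply an interchange argument to a minimal counterexample to find an edge of top priority. They then contract that edge, recompute the rewards and probabilities, match the policies of the two problems, and use induction. Presman and Sonin [6] also proved an index theorem for such forests, and Weiss [11] proved one for the related discounted branching bandits.

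In this paper, we prove the theorem of [8] without interchanging actions or contracting edges. We attach a step function to each edge and apply one linear functional to products of these functions. The index of an edge is defined so that its immediate reward is a value of that same functional. The slack in the optimality equation then factors, and its sign can be read off.

The step functions come from earlier work. Whittle [12, 13] introduced a retirement option, and verified a formula for the optimal reward built from a product of derivatives of optimal stopping values. Keller and Oldale [4] carried this method over to trees; their recursion is restated in Choo et al. [2, §3.1]. Our functions are those derivatives, and our value function is a form of Whittle's formula. They also play the role of the distribution functions of the prevailing charges of Weber [10] and the capped values of Kleinberg et al. [5]. Zhang [14] uses capped values for a Pandora problem on a tree, with three lemmas: a bound for every policy, its tightness for the index policy, and the maximality of the bound under that policy. Scully and Terenin [7] give a dynamic programming proof for a selection problem without branching. For Pandora's boxes, Choi [1] uses an envelope argument to obtain a regret integral resembling ours.

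What we add is the short route to the theorem. It needs no retirement option, auxiliary stopping problem, convexity or differentiation, and no analysis of the sample paths of a policy. The only fact about the functional that enters the key identity, besides linearity, is its value on the indicator of an interval.

Section 2 states the model and §3 contains the whole proof. The remaining sections are supplements: §4 concerns the indices and their computation, and §5 treats exponential utility.

## 2. The model.

Let $E$ be the set of edges of a finite out-forest, that is, of an acyclic directed graph with in-degrees at most one. Write $A(e)$ for the set of immediate successors of an edge $e$. A *state* is a set $S\subseteq E$ in which no edge precedes another. We abbreviate $S\setminus\{e\}$ to $S-e$.

At a nonempty state $S$, the decision maker must attempt some $e\in S$, and receives a reward with mean $R_e\in\mathbb R$. With probability $\pi_e$, the process then terminates. With probability $p_e(X)$, for $X\subseteq A(e)$, it moves to the state $(S-e)\cup X$. Here,
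$$\pi_e+\sum_{X\subseteq A(e)}p_e(X)=1.$$
The sets $S-e$ and $X$ are disjoint, since $S$ contains no successor of $e$. The process also ends when the state is empty. The reward and the outcome of an attempt may depend on each other, but different attempts are independent.

Policies may be randomized and history dependent. A policy is *optimal* if it maximizes the expected total reward from every initial state. A *priority policy* fixes an ordering of $E$ and always attempts the first edge of the current state.

No edge can be attempted twice. Hence, by backward induction, the optimal expected reward is the unique solution of
$$V(\varnothing)=0,\qquad V(S)=\max_{e\in S}\Big\{R_e+\sum_{X\subseteq A(e)}p_e(X)\,V\big((S-e)\cup X\big)\Big\}\quad(S\ne\varnothing),\tag{1}$$
and a policy that always attains the maximum is optimal.

### 2.1. Relation to the DRV model.

The basic model of Denardo, Rothblum, and Van der Heyden [3] (the DRV model) is a special case. In it, $p_e(X)$ can be positive only for $X=\varnothing$ or $X=A(e)$, and every nonleaf edge has $\pi_e=0$ and $R_e<0$. As in [8], our main theorem imposes none of these restrictions.

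## 3. Main result.

We write down a candidate solution of (1) and check it. By a *step function* we mean a right-continuous, piecewise constant function $F:\mathbb R\to\mathbb R$ with finitely many jumps. Let $\Delta F(t)=F(t)-F(t-)$, and define the linear functional
$$\mu(F)=\sum_t t\,\Delta F(t).$$
Since $\mu(\mathbf 1_{[a,b)})=a-b$, linearity gives
$$\mu(F)=-\int_{-\infty}^{\infty}F(t)\,dt\qquad\text{if $F$ has bounded support.}\tag{2}$$

Assume for the moment that $\pi_e>0$ for all $e$. Working from the leaves upward, we assign to each edge an *index* $\gamma_e\in\mathbb R$ and a step function $F_e$ with values in $[0,1]$. For a set $X$ of edges, write $F_X=\prod_{f\in X}F_f$, with $F_\varnothing=1$. Let
$$G_e=\sum_{X\subseteq A(e)}p_e(X)F_X,\qquad F_e(t)=\begin{cases}G_e(t),&\text{if }t<\gamma_e,\\ 1,&\text{if }t\ge\gamma_e,\end{cases}\tag{3}$$
where $\gamma_e$ is chosen so that
$$\mu(F_e-G_e)=R_e.\tag{4}$$
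This choice is possible. The left side of (4) is $\phi_e(\gamma_e)$, where $\phi_e(s)=\mu\big((1-G_e)\mathbf 1_{[s,\infty)}\big)$. By (2), we have $\phi_e(b)-\phi_e(a)=\int_a^b(1-G_e)\,dt$. Since $0\le G_e\le1-\pi_e$, the function $\phi_e$ is an increasing bijection of $\mathbb R$.

Our candidate is $W(S)=\mu(F_S)$.

**Lemma 3.1.** *Suppose that all $\pi_e$ are positive. For every state $S$ and every $e\in S$,*
$$W(S)-R_e-\sum_{X\subseteq A(e)}p_e(X)\,W\big((S-e)\cup X\big)=\int_{\gamma_e}^{\infty}(1-G_e)(1-F_{S-e})\,dt.\tag{5}$$

*Proof.* By (3), (4), and linearity, the left side equals
$$\mu(F_eF_{S-e})-\mu(F_e-G_e)-\mu(G_eF_{S-e})=-\mu\big((F_e-G_e)(1-F_{S-e})\big).$$
The factor $F_e-G_e$ is $(1-G_e)\mathbf 1_{[\gamma_e,\infty)}$, and the factor $1-F_{S-e}$ vanishes for large $t$. Their product has bounded support, so (2) gives (5). □

The theorem of [8] now follows, with no assumption on the $\pi_e$.

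**Theorem 3.1.** *In the model of §2, some priority policy is optimal.*

*Proof.* Suppose first that all $\pi_e$ are positive. The integral in (5) is nonnegative. It is zero if $e$ has the largest index in $S$, because then $F_{S-e}=1$ on $[\gamma_e,\infty)$. Also, $W(\varnothing)=\mu(1)=0$. Thus $W$ solves (1), and ordering the edges by nonincreasing index gives an optimal priority policy.

In general, multiply every $p_e(X)$ by $\beta\in(0,1)$, which makes all termination probabilities positive. There are finitely many orderings, so one of them attains the maximum in (1), at all nonempty states, along a sequence $\beta\uparrow1$. By backward induction, the solution of (1) is continuous in the coefficients. The same ordering therefore attains the maximum for $\beta=1$. □

## 4. Indices and computation.

In (a)–(c), we assume that all $\pi_e$ are positive.

(a) By (3) and (4), the index $\gamma_e$ depends only on the data of $e$ and its successors. The recursion also shows what $F_S(t)$ means. Start at $S$ and attempt all edges of index above $t$ that are or become available, and no others. Then $F_S(t)$ is the probability that none of these attempts causes termination.

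(b) The integral in (5) is the exact loss from attempting $e$ and then continuing optimally. If $S$ contains an edge $f$ with $\gamma_f>\gamma_e$, then $1-F_{S-e}\ge\pi_f$ on $[\gamma_e,\gamma_f)$, so the loss is at least $\pi_e\pi_f(\gamma_f-\gamma_e)$. The optimal actions are therefore precisely the available edges of largest index. An isolated edge that pays $r$ and terminates with certainty has index $r$. Hence $\gamma_e$ is the retirement reward at which stopping ties with attempting $e$, that is, the Gittins index.

(c) The exponential growth caused by contraction in [8, §4] does not arise. Let $m=|E|$, and measure the input by
$$L=m+\sum_{e}\ \sum_{X:\,p_e(X)>0}(1+|X|).$$
The function $G_e$ jumps only at indices already computed, which we keep sorted. We evaluate (3) on each of the at most $m$ resulting intervals, and solve the piecewise linear equation $\phi_e(s)=R_e$ in one scan. Over all edges, this takes $O(mL)$ arithmetic operations and comparisons. Choo et al. [2] give a similar algorithm for a discounted model.

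Positivity of $\pi_e$ was used in §3 only to solve (4). A solution also exists when $\pi_e=0$, provided that $R_e<0$ and that attempting $e$ and its successors can cause termination with positive probability. In that case, $\phi_e$ is continuous, vanishes for large $s$, and tends to $-\infty$ as $s\to-\infty$. For basic DRV instances in which every edge can lead to termination, we have $L=O(m)$ and recover the $O(m^2)$ bound of [3].

## 5. Extensions.

The risk-sensitive versions in [8, §5] follow from the same functions (3) with a different functional. The signs need more care, because the analogues of the $p_e(X)$ may sum to more than one. Let $\rho_e$ be the random reward of $e$, and fix $\lambda>0$ and $\sigma\in\{1,-1\}$.

**Proposition 5.1.** *Suppose that a total reward $x$ has utility $\sigma\exp(\sigma\lambda x)$, and that each $\exp(\sigma\lambda\rho_e)$ has finite mean. Then some priority policy maximizes expected utility from every state.*

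*Proof.* Define
$$a_e=\mathbb E[\exp(\sigma\lambda\rho_e);\ e\text{ terminates}],\qquad q_e(X)=\mathbb E[\exp(\sigma\lambda\rho_e);\ e\text{ generates }X].$$
Past rewards only multiply the utility by a positive factor. The optimality equation is therefore (1) with $\sigma a_e$ in place of $R_e$, with $q_e$ in place of $p_e$, and with $V(\varnothing)=\sigma$. By the limit argument of Theorem 3.1, we may perturb these coefficients slightly. In particular, we may take all $a_e>0$.

For a step function $F$ with no jump at $0$, let $J_F(t)=-\sigma\Delta F(t)/t$ for $t\neq0$, let $J_F(0)=0$, and put
$$\nu(F)=\sigma\Big(F(-\infty)+\sum_tJ_F(t)\Big).$$
Call such an $F$ *regular* if $F\ge0$ and $J_F\ge0$. At each point, the jumps of all regular functions have a common sign. Products and nonnegative combinations of regular functions are therefore regular.

We construct regular functions $F_e$ by (3), with $q_e$ in place of $p_e$. By induction, $G_e$ is regular. Increasing $q_e(\varnothing)$ slightly if necessary, we may assume that $G_e(0)\ne1$. Let
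$$k_e(s)=\sigma\big(1-G_e(s)\big)+s\Big(a_e+\sum_{t>s}J_{G_e}(t)\Big).$$
The jumps of the two terms cancel, so $k_e$ is continuous and piecewise linear, with slopes at least $a_e$. Let $\gamma_e$ be its unique zero. We have $\gamma_e\neq0$, since $G_e(0)\ne1$. The equation $k_e(\gamma_e)=0$ gives
$$J_{F_e}(\gamma_e)=a_e+\sum_{t\ge\gamma_e}J_{G_e}(t)>0,$$
so $F_e$ is regular. Directly from the definitions,
$$\nu\big((1-G_e)\mathbf 1_{[s,\infty)}\big)=\sigma a_e-\sigma k_e(s)/s\qquad(s\ne0).\tag{6}$$

Now let $W(S)=\nu(F_S)$, so that $W(\varnothing)=\sigma$. For $e\in S$, expand
$$\mathbf 1_{[\gamma_e,\infty)}F_{S-e}=F_{S-e}(\gamma_e)\,\mathbf 1_{[\gamma_e,\infty)}+\sum_{s>\gamma_e}\Delta F_{S-e}(s)\,\mathbf 1_{[s,\infty)}.$$
The coefficients sum to $F_{S-e}(+\infty)=1$. Multiplying by $1-G_e$ and applying (6), we obtain
$$\begin{aligned}W(S)-\sigma a_e-\sum_Xq_e(X)\,W\big((S-e)\cup X\big)&=\nu\big((F_e-G_e)F_{S-e}\big)-\sigma a_e\\&=\sum_{s>\gamma_e}J_{F_{S-e}}(s)\,k_e(s).\end{aligned}$$
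Every term of the last sum is nonnegative, and all terms vanish if $e$ has the largest index in $S$. Thus $W$ solves the optimality equation, and an edge of largest index attains the maximum. □
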